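# The Logarithmic Cost of Locally-Bounded Compression for Oblivious Linear Methods in High-Dimensional Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally-bounded compressor has error at most $\theta<1$ on the unit $\ell_p$-ball and carries no guarantee outside it. For such compressors, Wang et al. proved that a primal–dual algorithm started from a common point reduces the time average of the squared gradient norm and consensus error to $\mathcal O(T^{-2/3})$ in $T$ rounds. We study how far this rate can be improved, in the worst case over the compressor class, by linear methods whose coefficients are fixed in advance. For their algorithm with nonincreasing stepsizes at most the inverse smoothness constant, the exponent $2/3$ is optimal in every dimension $d\ge3$. With intermittent stepsizes, the same algorithm attains $\mathcal O\big(\log T/(T\log(1/\theta))\big)$ on a fixed network, provided that $p=2$ or $d$ is at most polynomial in $T$. Our main result is a matching lower bound for large $T$. It holds for all such linear methods when $d\ge T$. For methods that reduce to gradient descent on identical costs, with stepsizes at most the inverse smoothness constant, it holds for every $d\ge3$.

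## I. Introduction

In networked learning and control, $n$ agents often have to solve
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$
where the smooth, possibly nonconvex cost $f_i$ is known only to agent $i$. Their messages pass through a compressor. Many simple compressors, including 1-bit and saturating quantizers, are accurate only on a bounded set, so each vector must be scaled into that set before it is sent. A large scale makes the message coarse, and a small one risks overload.

Under strong convexity or the Polyak–Łojasiewicz condition, the iterates settle at a known rate, and a predetermined geometric scale gives linear convergence [2], [3]. A general nonconvex cost can become steep at any time. Wang, Liwang, Hong, Johansson, and Yi [1] showed that a predetermined scale still works for a class of *locally-bounded* compressors. Their algorithm has rate $\mathcal O(T^{-1/2})$, which improves to $\mathcal O(T^{-2/3})$ given a common initial point or one exact round. The same algorithm has rate $\mathcal O(1/T)$ for compressors with a global error bound.

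The lower bounds that we know of do not explain this gap. Huang et al. [4] proved an $\Omega(1/T)$ bound, with the sharp dependence on the contraction factor, for zero-respecting methods with contractive compressors. With exact gradients it is attained by EF21 [5]. Tyurin [6] proved time lower bounds under bandwidth constraints. Lin et al. [7] determined limits of quantized gradient methods on strongly convex costs. Closest in spirit, Mayekar and Tyagi [8] showed that a uniform gain quantizer with a fixed range limits stochastic convex optimization. None of these results decides whether better schedules, momentum, or higher-order prediction could give $\mathcal O(1/T)$ for locally-bounded compressors with a predetermined scale.

**Table I.** Dependence on $T$ for a fixed network and fixed compressor parameters. Our results assume a common initial point and 1-smooth costs.

| Ref. | Methods | Compressors | Condition | Rate |
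|---|---|---|---|---|
| [1] | Algorithm 1, constant stepsize | Global | None | $\mathcal O(1/T)$ |
| [1] | Algorithm 1, constant stepsize | Local | Common initial point | $\mathcal O(T^{-2/3})$ |
| [4] | Zero-respecting, with a server | Contractive | High dimension | $\Omega(1/T)$ |
| Thm. 1 | Algorithm 1, nonincreasing stepsizes in $(0,1]$ | Local | $d\ge3$ | $\Omega(T^{-2/3})$ |
| Thm. 2 | Algorithm 1, intermittent stepsizes | Local | $p=2$ or $d\le T^{\mathcal O(1)}$ | $\mathcal O(\log T/T)$ |
| Thm. 3 | Gradient-consistent (Definition 3) | Local | $d\ge3$ | $\Omega(\log T/T)$ |
| Thm. 4 | All oblivious linear (Definition 2) | Local | $d\ge T$ | $\Omega(\log T/T)$ |

### A. Main Contributions

We consider *oblivious linear methods*, in which iterates and compressor inputs are linear combinations of past gradients and messages with predetermined scalar coefficients. This adapts the oblivious methods of Arjevani and Shamir [9] to compressed communication. The results are listed in Table I.

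(i) For the algorithm of [1] with nonincreasing stepsizes at most the inverse smoothness constant, and $d\ge3$, no scaling sequence improves on $T^{-2/3}$ (Theorem 1).

(ii) With intermittent stepsizes, that algorithm attains $\mathcal O(\log T/T)$ if $p=2$ or $d$ is at most polynomial in $T$ (Theorem 2). The schedule does not depend on $T$.

(iii) For $d\ge T$, no oblivious linear method can remove the logarithm, whatever its memory (Theorem 4). If its averaged error is polynomially smaller than $T^{-1/2}$, the bound holds even for the best point in the span of all its gradients. For gradient-consistent methods, the bound on the averaged error needs only $d\ge3$ (Theorem 3). The dependence on the compressor accuracy matches that in (ii).

The lower bounds are worst-case statements over the compressor class. They do not cover a method tailored to one quantizer, or a method whose coefficients depend on the data.

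### B. Organization and Notations

Section II states the problem, and Section III defines the methods. Section IV gives the results and the central proofs, and Section V concludes. The remaining proofs are in the Appendix.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $[x]_j$ for coordinate $j$ of $x$, and $a_+=\max\{a,0\}$. Logarithms are natural. For $p\in[1,\infty]$, let $\hat d=d^{(1/p-1/2)_+}$ and $\tilde d=d^{(1/2-1/p)_+}$, so that $\|x\|_p\le\hat d\|x\|$ and $\|x\|\le\tilde d\|x\|_p$. Put
$$
\chi_d=\hat d\tilde d=d^{|1/2-1/p|},\qquad \Lambda=\frac{\log T}{\log(1/\theta)}.
$$
Throughout, $n\ge2$ and $T\ge3$. The group $\mathcal V_j$ consists of the first $\lceil n/2\rceil$ agents when $j$ is odd, and of the other agents when $j$ is even. Thus $\nu=|\mathcal V_1|/n\in[1/2,2/3]$.

## II. Problem Formulation

### A. Locally-Bounded Compressors

**Definition 1.** Fix $p\in[1,\infty]$ and $\theta\in(0,1)$. A map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is *locally bounded* if
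$$
\|\mathcal C(u)-u\|_p\le\theta\quad\text{whenever }\|u\|_p\le1 .
$$

This is Definition 1 of [1] with $\theta=1-\delta$. The two further parameters $r$ and $C$ used there are removed by passing to $u\mapsto\mathcal C(Cu)/(rC)$. The 1-bit compressor has $p=\infty$ and $\theta=1/2$. All agents use the same deterministic map in all rounds.

### B. Communication Network and Cost Functions

**Assumption 1.** The network is an undirected connected graph with Laplacian $L$.

**Assumption 2.** Each $\nabla f_i$ is 1-Lipschitz, each $\|\nabla f_i(0)\|<1$, and $f(0)-\inf f<1$.

Any smooth problem with $\inf f>-\infty$ satisfies Assumption 2 after its variable and values are rescaled. All agents start at $x_{i,0}=0$. With $\bar x_k=\frac1n\sum_ix_{i,k}$, we use the error measure of [1],
$$
\mathcal M=\frac1T\sum_{k=0}^{T-1}\Big(\|\nabla f(\bar x_k)\|^2+\frac1n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2\Big).
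$$
The *worst-case error* $\mathcal E$ of a method is the supremum of $\mathcal M$ over costs on $\mathbb R^d$ satisfying Assumption 2 and compressors satisfying Definition 1. Smoothness gives
$$
\sum_{k=0}^{T-1}\sum_{i=1}^n\|\nabla f(x_{i,k})\|^2\le2nT\mathcal M. \tag{2}
$$

## III. Oblivious Linear Methods

### A. Algorithm Class

**Definition 2.** In round $k=0,\dots,T-1$ of an *oblivious linear method*, agent $i$ does the following.

1. It forms $x_{i,k}$ as a linear combination of its own earlier gradients and all messages of earlier rounds, and computes $g_{i,k}=\nabla f_i(x_{i,k})$.
2. It forms an input $u_{i,k}$ as a linear combination of the same vectors and $g_{i,k}$, and broadcasts the message $q_{i,k}=\mathcal C(u_{i,k})$.

The coefficients are real numbers fixed before the run. They may depend on $i,k,T,d,p,\theta$ and the graph.

Every agent may use every message, so lower bounds for this class hold on every graph. Because the coefficients are scalars, a method can also be run in other dimensions, and every operation except $\nabla f_i$ and $\mathcal C$ acts coordinatewise.

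The algorithm of [1], with a time-varying stepsize, belongs to this class.

**Algorithm 1** ([1]). Choose $\beta,\gamma>0$, $\omega\in(0,1]$, stepsizes $\alpha_k\ge0$, and scales $s_k>0$. Starting from $x_{i,0}=v_{i,0}=\hat x_{i,-1}=0$, iterate
$$
\begin{aligned}
u_{i,k}&=(x_{i,k}-\hat x_{i,k-1})/s_k,\\
\hat x_{i,k}&=\hat x_{i,k-1}+\omega s_k\,\mathcal C(u_{i,k}),\\
x_{i,k+1}&=x_{i,k}-\alpha_k\Big(\beta\sum\nolimits_jL_{ij}\hat x_{j,k}+\gamma v_{i,k}+g_{i,k}\Big),\\
v_{i,k+1}&=v_{i,k}+\alpha_k\gamma\sum\nolimits_jL_{ij}\hat x_{j,k}.
\end{aligned}
$$

**Definition 3.** An oblivious linear method is *gradient-consistent* if there are $\alpha_k\in[0,1]$ such that, whenever all costs coincide and $\mathcal C$ is the identity, every agent follows $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$.

Algorithm 1 is gradient-consistent for all stepsizes in $[0,1]$, since its Laplacian terms vanish when the agents agree.

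### B. Intermittent Stepsize Design

Let $P=L/\rho(L)$, where $\rho$ is the spectral radius. For each positive eigenvalue $\lambda$ of $P$, the matrix
$$
J_\lambda=\begin{pmatrix}1-\lambda&-1\\ \lambda/2&1\end{pmatrix}
$$
has nonreal eigenvalues of modulus $\sqrt{1-\lambda/2}<1$. Hence $\Gamma=\sum_{t\ge0}\max_\lambda\|J_\lambda^t\|$ lies in $[1,\infty)$ and depends only on the graph. For the complete graph with equal weights it is an absolute constant.

Divide the rounds into epochs $t=0,1,\dots$ of lengths $m_t$, and set
$$
\begin{gathered}
\alpha=\frac1{4\Gamma},\qquad\beta=\frac1{\alpha\rho(L)},\qquad\gamma^2=\frac1{2\alpha^2\rho(L)},\qquad\omega=1,\\
m_t=\Big\lceil\frac{\log\big(20\Gamma\sqrt n\,\chi_d\,(t+1)\big)}{\log(1/\theta)}\Big\rceil .
\end{gathered}\tag{3}
$$
In round $l=0,\dots,m_t-1$ of epoch $t$, use the scale $5\sqrt n\,\hat d\,\theta^l$. Use the stepsize $\alpha$ in the last round of each epoch and $0$ in the others.

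Refining one vector over several rounds is an established device, used in [4] for contractive compressors. The lower bounds below show when its logarithmic overhead is necessary.

## IV. Convergence Analysis

Subsection IV-A gives two constraints on any method with a small worst-case error. Subsection IV-B applies them to gradient-consistent methods. Subsections IV-C and IV-D treat general methods. In all lower bounds we may assume $\mathcal E<\infty$.

### A. Local Region Guarantee

The analysis in [1] keeps every compressor input in the unit ball. Once redundant messages are removed, this is necessary.

**Lemma 1.** *Let $d\ge3$, and consider an oblivious linear method with $\mathcal E<\infty$. Merging duplicate messages and discarding unused ones gives a reduced method, which has the same iterates and the same retained inputs for all costs and all maps $\mathcal C$. Run the reduced method on $\mathbb R^{d'}$, $d'\le d-2$, with costs satisfying Assumption 2 and messages $q_{i,k}=u_{i,k}+e_{i,k}$, where the errors are arbitrary subject to $\|e_{i,k}\|_p<\theta$. Then:*

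*(a) $\mathcal M\le\mathcal E$;*

*(b) $\|u_{i,k}\|_p\le1$ for every retained message.*

*For Algorithm 1 with positive stepsizes, all messages of rounds $1,\dots,T-2$ are retained.*

*Proof.* See Appendix A. ∎

From now on, methods in the lower bounds are reduced. An *exact run* is one with zero errors.

Fix $\mu\in(0,1]$. A *pattern* $\tilde q$ assigns a real number to each message. Let $z_{i,k}(\tilde q)$ be the iterate that agent $i$ computes in round $k$ when its cost is $\mu z^2/2$ and all messages, including its own, are replaced by $\tilde q$. This *response* is linear in $\tilde q$ and depends only on rounds before $k$.

**Lemma 2.** *In the setting of Lemma 1, let $I_j=[t_j',t_j)$ be disjoint nonempty windows of at most $w$ rounds, with $t_j\le T-1$. Let $\tilde q^{\,j}$ be patterns supported on $I_j$ with $\|\tilde q^{\,j}\|_\infty\le1$. Then, for any agents $i_j$,*
$$
\sum_jz_{i_j,t_j}(\tilde q^{\,j})^2\le\frac{2nT\mathcal E}{\mu^2}\,w^2\theta^{-2w}. \tag{4}
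$$

*Proof.* Give every agent the scalar cost $\mu z^2/2$. The run is then linear in the vector $e$ of errors. Write $u=Be$, so that $q=e+Be$. An input depends only on errors of earlier rounds, and Lemma 1(b) gives $\|B\|_{\infty\to\infty}\le1/\theta$.

Let $B_j$ be the restriction of $B$ to the messages of $I_j$. Then $B_j^{|I_j|}=0$. Define an error vector supported on $I_j$ by
$$
e^j=\sum_{l=0}^{|I_j|-1}(-B_j)^l\tilde q^{\,j},\qquad\text{so that}\qquad\|e^j\|_\infty\le w\theta^{1-w}.
$$
Under $e^j$, the messages vanish before $I_j$ and equal $\tilde q^{\,j}$ on $I_j$. Hence $x_{i_j,t_j}=z_{i_j,t_j}(\tilde q^{\,j})$.

Now take $e=\kappa\sum_j\pm e^j$, with independent uniform signs and $0<\kappa<\theta^w/w$. The supports are disjoint, so $\|e\|_\infty<\theta$. The mean of $x_{i_j,t_j}^2$ is at least $\kappa^2z_{i_j,t_j}(\tilde q^{\,j})^2$. For every choice of signs, Lemma 1(a) and (2) give $\mu^2\sum_{i,k}x_{i,k}^2\le2nT\mathcal E$. The rounds $t_j$ are distinct, so averaging and letting $\kappa\uparrow\theta^w/w$ proves (4). ∎

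**Remark 1.** Compression errors alone can imitate any small pattern on a short window. An agent that responds quickly to its neighbors therefore also responds to noise. The factor $\theta^w$ is analogous to the exponential limit on the accuracy of oversampled quantization [10].

### B. Gradient-Consistent Case

Let $h$ be a scalar function with derivative
$$
\phi(y)=\begin{cases}0,&y\le0,\\-y,&0\le y\le1/2,\\y-1,&y\ge1/2.\end{cases}\tag{5}
$$
For $y_0\in[0,1]$, the common cost $h(y_0+x)$ satisfies Assumption 2. With $\alpha_k\in[0,1]$, the sequence $y_{k+1}=y_k-\alpha_k\phi(y_k)$ is nondecreasing and stays in $[0,1]$. The points $0$ and $1$ are fixed. By continuity in $y_0$, *any value in $[0,1]$ can be reached in any prescribed round*. So the steep part of $h$ can be met at any time.

**Theorem 1.** *Under Assumption 1, let $d\ge3$ and $1\ge\alpha_0\ge\alpha_1\ge\dots>0$. For all $\beta,\gamma>0$, $\omega\in(0,1]$ and positive $\{s_k\}$, Algorithm 1 satisfies*
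$$
\mathcal E\ge\frac1{14}\min\Big\{\frac1{\sqrt T},\ \Big(\frac{\theta\chi_{d-2}}T\Big)^{2/3}\Big\}.
$$

*Proof.* See Appendix B. ∎

**Remark 2.** For $p\ge2$ we have $\chi_{d-2}\ge\tilde d/\sqrt3$. For fixed $n$ and $\theta$ and large $T$, Theorem 1 thus matches the powers of both $T$ and $\tilde d$ in the bound $\mathcal O(n^{1/3}\tilde d^{2/3}T^{-2/3})$ of [1, Theorem 2].

Dropping monotonicity gives a polynomial improvement.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with the schedule of Section III-B keeps every input in the unit ball, for all costs satisfying Assumption 2 and all locally-bounded compressors. For every $T$,*
$$
\mathcal E\le\frac{12\Gamma}T\Big\lceil\frac{\log(20\Gamma\sqrt n\,\chi_dT)}{\log(1/\theta)}\Big\rceil .
$$

*Proof.* See Appendix C. ∎

For fixed $d\ge3$, no other schedule with stepsizes in $[0,1]$ has a better order in $T$.

**Theorem 3.** *There is $T_0(n,\theta)$ such that, for $T\ge T_0$, $d\ge3$ and any $p$, every gradient-consistent method satisfies*
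$$
\mathcal E\ge\frac{\log T}{3072\,T\log(1/\theta)}.
$$

*Proof.* Let $w=\lfloor384T\mathcal E\rfloor+1$, and fix $t$ with $t+w\le T$. Choose $y_0$ so that $y_t=5/8$, and use the variable $y=y_0+x$. We compare two exact scalar runs. In the first, every cost has derivative $\phi$. In the second, the agents in $\mathcal V_1$ instead have derivative
$$
\phi(y)-\psi(y),\qquad\psi(y)=\min\{(y-5/8)_+,\,3/8\}.
$$
This derivative is 1-Lipschitz. In the second run $f'=\phi-\nu\psi$ is at least $-1/2$ everywhere, nonpositive for $y\le1$, and nonnegative for $y\ge11/8$. So the initial gap is at most $11/16$, and Assumption 2 holds. Since $\nu\ge1/2$, we also have $f'\le-1/8$ on $[9/16,17/16]$.

The runs agree through round $t$. From then on, the first stays in $[5/8,1]$. Suppose that, for every agent in $\mathcal V_2$, the two iterates differ by at most $1/16$ in rounds $t,\dots,t+w-1$. Then (2) and Lemma 1(a), applied to the second run, give $w(n/3)/64\le2nT\mathcal E$. This contradicts the choice of $w$.

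Hence there is a first round $k^*\in(t,t+w)$ in which the difference exceeds $1/16$ for some $i\in\mathcal V_2$. In each earlier round, the two iterates of this agent either coincide or both lie in $[1/2,\infty)$. The difference of its gradients therefore equals the difference of its iterates. Let $\tilde q$ be half the difference of the messages, restricted to $[t,k^*)$. Lemma 1(b) gives $\|\tilde q\|_\infty\le1$. By linearity, $|z_{i,k^*}(\tilde q)|>1/32$ for $\mu=1$.

Repeat this construction for $t=0,w,2w,\dots$. Lemma 2 yields
$$
\lfloor T/w\rfloor\le2048\,nT\mathcal E\,w^2\theta^{-2w}\le6nw^3\theta^{-2w}.
$$
If $w\le\Lambda/4$, then $\theta^{-2w}\le\sqrt T$, and this fails for large $T$. Thus $384T\mathcal E+1>\Lambda/4$, which gives the claim once $\Lambda\ge8$. ∎

### C. Rescaling Guarantee

The preceding argument does not apply to a general method, which need not follow the slope of $h$ and may return to an old point with a small gradient. We instead run the method on a long chain with small gradients. We then magnify a short part of that *same run*, and show that the result is a run on other admissible costs.

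The chain follows the zero-chain idea of Carmon et al. [11], with links split between two groups of agents as in [12], [4]. Let $W(0)=0$ and
$$
W'(a)=\begin{cases}a,&a\le1,\\2-a,&1\le a\le3,\\-1,&3\le a\le4,\\a-5,&a\ge4,\end{cases}\qquad\Phi(a)=\int_{-\infty}^a(2-|t-1|)_+\,dt .
$$
Then $W\ge-1$ and $0\le\Phi\le4$. Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$. For $y\in\mathbb R^N$, define
$$
F_i(y)=\sum_{j=1}^N\big(W(y_j)-\lambda_{ij}\Psi(y_{j-1})\Phi(y_j)\big),\qquad F=\frac1n\sum_iF_i .
$$
Here $\Psi(y_0)$ means $1$. The weight is $\lambda_{ij}=n/|\mathcal V_j|\le3$ if $i\in\mathcal V_j$, and $\lambda_{ij}=0$ otherwise.

**Lemma 3.** *For all $y$, $\|\nabla F(y)\|^2\ge\#\{j:3<y_j<4\}$. If $y_N=0$, then $\|\nabla F(y)\|\ge1$.*

*Proof.* The functions $\Psi,\Psi',\Phi,\Phi'$ are nonnegative, so
$$
\partial_jF(y)\le W'(y_j)-\Psi(y_{j-1})\Phi'(y_j)\le W'(y_j).
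$$
This proves the first claim. For the second, take the smallest $j$ with $y_j<4$. Then $\Psi(y_{j-1})=1$, and $W'-\Phi'\le-1$ on $(-\infty,4)$. ∎

Magnifying coordinates by unequal factors turns a gradient field into a field that is generally not a gradient. The next lemma repairs the field at the points that were actually queried.

**Lemma 4.** *Let $V:\mathbb R^2\to\mathbb R^2$ be 1-Lipschitz with $\|V\|\le1$. Let $S\subset\mathbb R^2$ be finite, and suppose that $V$ is nonzero at no more than $K-1$ points of $S$, where $K\ge1$. Then there is $G\in C^1(\mathbb R^2)$ with $\nabla G=V$ on $S$, such that $\sup|G|$ and the Lipschitz constant of $\nabla G$ are at most $CK$, for an absolute constant $C$.*

*Proof.* See Appendix D. ∎

The *reference run* of a method is its exact run on the costs $\mu F_i$. Denote it by $(x_{i,k},g_{i,k},q_{i,k})$. These costs need not satisfy Assumption 2. For $1\le j<N$, let
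$$
K_j=1+\#\{(i,k):3<[x_{i,k}]_j<4\}.
$$

**Lemma 5.** *There is an absolute constant $\mu\in(0,1]$ such that the following holds for every oblivious linear method and every $N\ge2$. Let $\sigma\in(0,\infty)^N$ satisfy*
$$
\|\sigma\|=\tfrac12,\qquad|\log(\sigma_{j+1}/\sigma_j)|\le1/K_j\quad(1\le j<N), \tag{6}
$$
*and put $D=\operatorname{diag}(\sigma)$. Then $(Dx_{i,k},Dg_{i,k},Dq_{i,k})$ is the exact run on some costs $f_i^\sigma$ satisfying Assumption 2. If all $\sigma_j$ are equal, one can take $f_i^\sigma(Dy)=\mu F_i(y)/(4N)$.*

*Proof.* Below, $C$ denotes absolute constants that do not depend on $\mu$. The field $V(a,b)=(\Psi'(a)\Phi(b),0)$ is bounded and Lipschitz, and it vanishes unless $3<a<4$. Apply Lemma 4 to a fixed multiple of $V$. This gives functions $G_j$ such that $\nabla G_j=V$ at all pairs $([x_{i,k}]_j,[x_{i,k}]_{j+1})$, while $\sup|G_j|$ and $\operatorname{Lip}(\nabla G_j)$ are at most $CK_j$.

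Set $H_1(a,b)=\Phi(b)$ and, for $j\ge2$,
$$
H_j(a,b)=\Psi(a)\Phi(b)+\Big(\frac{\sigma_{j-1}^2}{\sigma_j^2}-1\Big)G_{j-1}(a,b).
$$
By (6), the coefficient of $G_{j-1}$ has absolute value at most $7/K_{j-1}$. So $\sup|H_j|$ and $\operatorname{Lip}(\nabla H_j)$ are at most $C$. Define
$$
f_i^\sigma(Dy)=\mu\sum_{j=1}^N\sigma_j^2\big(W(y_j)-\lambda_{ij}H_j(y_{j-1},y_j)\big).
$$

At every queried pair $(a,b)$ and for $j\ge2$,
$$
\sigma_j^2\,\partial_aH_j=\sigma_{j-1}^2\Psi'(a)\Phi(b),\qquad\sigma_j^2\,\partial_bH_j=\sigma_j^2\Psi(a)\Phi'(b).
$$
The derivative of $f_i^\sigma(Dy)$ with respect to $y_j$ at $y=x_{i,k}$ is therefore $\sigma_j^2[g_{i,k}]_j$. In other words, $\nabla f_i^\sigma(Dx_{i,k})=Dg_{i,k}$. Since $D$ commutes with linear combinations, induction over the rounds shows that the rescaled data form the exact run on $f_i^\sigma$.

Adjacent $\sigma_j$ differ by a factor of at most $e$, and each coordinate occurs in at most two summands. Hence $\operatorname{Lip}(\nabla f_i^\sigma)\le C\mu$. Since $W\ge-1$, $W(0)=0$ and $|H_j|\le C$, the initial gap is at most $C\mu\|\sigma\|^2$. Finally, $\|\nabla f_i^\sigma(0)\|=\|Dg_{i,0}\|\le3\mu\sigma_1$. A small absolute $\mu$ gives Assumption 2. If all $\sigma_j$ are equal, the correction terms vanish. ∎

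### D. General Case

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for any $p$, any $d\ge T$, and every oblivious linear method.*

*(a) Let $\eta\in(0,1/2]$ and $T\ge T_0(n,\theta,\eta)$, and suppose that $\mathcal E\le T^{-1/2-\eta}$. Then there are costs satisfying Assumption 2 on which, with the identity compressor,*
$$
\|\nabla f(x)\|^2\ge\frac{c\,\eta\log T}{T\log(1/\theta)}\qquad\text{for all }x\in\operatorname{span}\{g_{i,k}:1\le i\le n,\ k<T\}.
$$

*(b) For $T\ge T_0(n,\theta)$, with no assumption on $\mathcal E$,*
$$
\mathcal E\ge\frac{c\log T}{4T\log(1/\theta)}.
$$

*Proof.* We first prove (a). Take $\mu$ from Lemma 5, and set
$$
N=1+\Big\lceil\frac{6T}{\eta\Lambda}\Big\rceil,\qquad w=\frac{3T}{N-1}\le\frac{\eta\Lambda}2 .
$$
Then $\theta^{-2w}\le T^\eta$. For large $T$ we also have $N\le d-2$ and $N\le8T/(\eta\Lambda)$. We work with the reference run. The costs in Lemma 5 with equal $\sigma_j$ will be called the *flat costs*. They satisfy $\nabla f^\sigma(Dy)=\mu\nabla F(y)/(2\sqrt N)$.

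**(i) The links are passed in order.** Let $t_0=0$. For $1\le j<N$, let $t_j$ be the first round in which some agent $i_j\in\mathcal V_{j+1}$ has $[x_{i_j,t_j}]_j>1$. Put $t_j=\infty$ if there is no such round before $T$.

Suppose that $k<t_{j-1}$ and $[x_{i,k}]_j=0$. Then $[g_{i,k}]_j=0$, because $W'(0)=\Psi'(0)=0$ and $\Psi([x_{i,k}]_{j-1})=0$ for $i\in\mathcal V_j$. By induction on $k$, coordinate $j$ of every gradient and message vanishes before round $t_{j-1}$. Coordinate $j$ of every iterate vanishes through that round.

If $t_{N-1}=\infty$, all gradients have zero last coordinate. By Lemma 3, the flat costs then satisfy
$$
\|\nabla f^\sigma(x)\|^2\ge\frac{\mu^2}{4N}\ge\frac{\mu^2\eta\Lambda}{32T}
$$
on the span of the gradients. Extending these costs to $\mathbb R^d$, constant in the other coordinates, proves (a) with $c=\mu^2/32$. It remains to rule out $0=t_0<t_1<\dots<t_{N-1}\le T-1$.

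**(ii) Most coordinates of the messages are small.** Apply Lemma 1(a) and (2) to the flat costs. By Lemma 3,
$$
\frac{\mu^2}{4N}\sum_{j<N}(K_j-1)\le2nT\mathcal E .
$$
Consequently,
$$
K_{\rm tot}:=\sum_{j<N}K_j\le9nNT^{1/2-\eta}/\mu^2. \tag{7}
$$

Let $b_j=\sum_{l<j}1/K_l$ and $Z_j=\sum_{l=1}^Ne^{-2|b_l-b_j|}$. For each $j$, the vector
$$
\sigma_l=\frac{e^{-|b_l-b_j|}}{2\sqrt{Z_j}}\qquad(1\le l\le N)
$$
satisfies (6). Inputs and messages coincide in an exact run, so Lemmas 5 and 1(b) give $\|Dq_{i,k}\|_p\le1$. Reading coordinate $j$,
$$
|[q_{i,k}]_j|\le2\sqrt{Z_j}\qquad\text{for every message}. \tag{8}
$$

By the Cauchy–Schwarz inequality and $e^{-2s}\le1/(2s)$,
$$
e^{-2(b_{j+m}-b_j)}\le\frac1{2m^2}\sum_{l=j}^{j+m-1}K_l .
$$
For fixed $m\ge1$, the sum of the right side over $j$ is at most $K_{\rm tot}/(2m)$. Since $N\le2K_{\rm tot}$, it follows that
$$
\sum_jZ_j\le N+K_{\rm tot}(1+\log N)\le K_{\rm tot}(3+\log T).
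$$
Put $Z=3K_{\rm tot}(3+\log T)/(N-1)$. By (7),
$$
Z\le54\,nT^{1/2-\eta}(3+\log T)/\mu^2. \tag{9}
$$
At most a third of the indices $1\le j<N$ have $Z_j>Z$, and at most a third have $t_j-t_{j-1}>w$. Call the other indices *good*. There are at least $(N-1)/3=T/w$ of them.

**(iii) Each good link forces a large response.** Fix a good $j$. Agent $i_j$ does not belong to $\mathcal V_j$, and $[x_{i_j,k}]_j\le1$ for $k<t_j$. Hence
$$
[g_{i_j,k}]_j=\mu[x_{i_j,k}]_j\qquad(k<t_j).
$$
Until round $t_j$, this agent therefore behaves in coordinate $j$ exactly as if its cost were $\mu z^2/2$.

Let $\tilde q^{\,j}$ be coordinate $j$ of the messages in $I_j=[t_{j-1},t_j)$, divided by $2\sqrt Z$. By (8), $\|\tilde q^{\,j}\|_\infty\le1$. By step (i), earlier messages vanish in this coordinate. Therefore
$$
z_{i_j,t_j}(\tilde q^{\,j})=\frac{[x_{i_j,t_j}]_j}{2\sqrt Z}>\frac1{2\sqrt Z}.
$$
Applying Lemma 2 to the good indices gives
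$$
\frac T{4wZ}\le\frac{2nT\mathcal E}{\mu^2}\,w^2\theta^{-2w}\le\frac{2nw^2\sqrt T}{\mu^2}.
$$
Together with (9), this yields
$$
T^\eta\le432\,n^2w^3(3+\log T)/\mu^4 .
$$
Since $w\le\Lambda$, this is false for $T\ge T_0(n,\theta,\eta)$. Part (a) follows.

For (b), take $\eta=1/4$. If $\mathcal E>T^{-3/4}$, the claim holds for large $T$. Otherwise (a) applies, and every $\bar x_k$ of an exact run lies in the span of the gradients. ∎

**Remark 3.** Fix the graph, and let $d\ge T$ with either $p=2$ or $d\le T^{\mathcal O(1)}$. By Theorems 2 and 4, the best worst-case error of an oblivious linear method is, for large $T$,
$$
\Theta\Big(\frac{\log T}{T\log(1/\theta)}\Big).
$$
For $p=2$ on the complete graph with equal weights, both implied constants are absolute. Algorithm 1 attains $\mathcal O(1/T)$ with globally-bounded compressors [1, Theorem 4], so the two compressor classes have different optimal rates for these methods.

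**Remark 4.** Outputs outside the unit ball are exploited only in Lemma 1(b). If a method always keeps its inputs in the ball, as in [1], the lower bounds remain valid under any prescribed behavior outside it, such as saturation. They also hold for compressors with finite range. A run uses finitely many inputs, and all other inputs can be rounded to a finite $\theta$-net of the ball.

**Remark 5.** Some restriction on the methods is needed. If agents may also transmit a norm exactly, then for $p=2$ the map $u\mapsto\|u\|\,\mathcal C(u/\|u\|)$ is contractive, and the known $\mathcal O(1/T)$ results apply.

## V. Conclusions

For locally-bounded compressors, the rate $T^{-2/3}$ of [1] is the limit of that algorithm under nonincreasing stepsizes in $(0,1]$. Intermittent stepsizes improve it to $\log T/T$ when $p=2$ or $d$ is at most polynomial in $T$. This order cannot be improved by gradient-consistent methods for $d\ge3$, or by any oblivious linear method for $d\ge T$. We have not determined whether Theorem 4(b) holds in fixed dimension, or whether the hypothesis on $\mathcal E$ in Theorem 4(a) can be dropped.

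## Appendix

### A. Proof of Lemma 1

Order the calls to the gradients and to the compressor by round, with the gradient calls of each round first. The argument of each call is a fixed linear combination of earlier answers. Let $\mathbb K$ be the countable subfield of $\mathbb R$ generated by the coefficients. The $\mathbb K$-span of finitely many reals is countable, so every open interval contains numbers outside it.

**(i) A generic run.** We construct scalar costs $h_i$ and a map $\mathcal C_0:\mathbb R\to\mathbb R$ call by call, starting from $h_i=0$. A call is a *repeat* if its argument was submitted earlier to the same function, $h_i'$ or $\mathcal C_0$. Its answer is then forced. Every other call receives an answer outside the $\mathbb K$-span of all earlier answers.

For $\mathcal C_0$, we simply define the new value. For $h_i$, we add a smooth bump whose support avoids the earlier arguments of $h_i'$, and whose derivatives of orders $0,1,2$ are bounded by $1/T$. Its slope at the new argument can be any sufficiently small number. At the end, $|h_i|,|h_i'|,|h_i''|\le1$.

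**(ii) The reduced method.** Consider any other run, with any costs and any map $\mathcal C$. The answers to the non-repeats of the generic run are linearly independent over $\mathbb K$. So there is a $\mathbb K$-linear map $\pi$ sending each of them to the answer to the same call in the other run.

By induction over the calls, $\pi$ sends every argument and answer to its counterpart. For arguments this follows from linearity. At a repeat, it shows that the argument is also repeated in the other run, and hence so is the answer.

We may therefore replace each repeated message by its first occurrence in all formulas, without changing any run. After doing so, retain a message if it has a nonzero coefficient in an iterate or, recursively, in the input of a retained message. Discard the others. This defines the reduced method. Its inputs are pairwise distinct in the generic run.

In Algorithm 1 with positive stepsizes, $g_{i,k-1}$ has a nonzero coefficient in $x_{i,k}$ and in $u_{i,k}$. It occurs in no earlier argument of $h_i'$ or $\mathcal C_0$, respectively. By induction, no gradient call is a repeat, and neither is any compressor call in a round $k\ge1$. For $1\le k\le T-2$, the message $q_{i,k}$ has coefficient $-\alpha_k\beta\omega s_kL_{ii}\ne0$ in $x_{i,k+1}$, so it is retained.

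**(iii) Proof of (a).** Add two scalar coordinates $y$ and $z$, and consider the costs
$$
f_i(x)+\tau^2h_i(y/\tau)+z^2/2,
$$
constant in any remaining coordinates of $\mathbb R^d$. Place the given run in the $x$-block, $\tau$ times the generic run in $y$, and zero elsewhere. For small $\tau>0$, these costs satisfy Assumption 2, and every error has $\ell_p$-norm at most $\theta$.

The inputs have distinct $y$-coordinates. Thus a single map $\mathcal C$ produces all the messages, and we let it be the identity at all other points. This map satisfies Definition 1. Since $\mathcal M$ is a sum of nonnegative contributions of the blocks, (a) follows.

**(iv) Proof of (b).** Suppose that some retained message $q^*$ has input of norm greater than one. Define a scalar run on the common cost $z^2/2$ as follows. Give $q^*$, and every later message whose scalar input is nonzero, a value outside the $\mathbb K$-span of the earlier answers. Give all other messages the value zero.

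Some iterate of this run is nonzero. Otherwise all gradients vanish. An input or iterate is then nonzero as soon as it has a nonzero coefficient on a nonzero message, by linear independence. Following the chain of nonzero coefficients from $q^*$ to an iterate gives a contradiction.

Now place $R$ times this scalar run in the $z$-coordinate of step (iii). For large $R$, every message with a nonzero $z$-error has its input outside the unit ball. The resulting map still satisfies Definition 1, while $\mathcal M\to\infty$ as $R\to\infty$. This contradicts $\mathcal E<\infty$. ∎

### B. Proof of Theorem 1

Write $\chi=\chi_{d-2}$. Choose Euclidean unit vectors $a,a'\in\mathbb R^{d-2}$ with $\|a\|_p=\chi\|a'\|_p$. One can be taken to be a coordinate vector, and the other to have equal entries.

**(i) The scale dominates the stepsize.** Fix $1\le k\le T-2$. Consider the exact run on the common cost $h(y_0+\langle a,x\rangle)$, with $h$ as in (5) and $y_0$ chosen so that $y_{k-1}=1/2$. All agents agree, all steps are nonnegative multiples of $a$, and $x_k-x_{k-1}=\alpha_{k-1}a/2$. For every $l\ge1$,
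$$
x_l-\hat x_{l-1}=(x_l-x_{l-1})+(1-\omega)(x_{l-1}-\hat x_{l-2}).
$$
Thus $x_k-\hat x_{k-1}$ is a multiple of $a$ with coefficient at least $\alpha_{k-1}/2$. Lemma 1(b) gives
$$
s_k\ge\alpha_{k-1}\|a\|_p/2. \tag{10}
$$

**(ii) A large scale hides disagreement.** Fix $0\le t\le T-2$, and let $\zeta=\frac12\min\{1,\theta\chi\alpha_t\}$. On $\mathbb R^d$, give the agents in $\mathcal V_1$ the cost $\frac12\|x-\zeta a'\|^2$, and the others the cost $\frac12\|x\|^2$. Let $\mathcal C(u)=0$ for $\|u\|_p\le\theta$, and $\mathcal C(u)=u$ otherwise.

As long as all messages are zero, the agents in $\mathcal V_1$ stay on the segment $[0,\zeta a']$ and the others stay at $0$. By (10) and monotonicity, $\|\zeta a'\|_p\le\theta s_k$ for $1\le k\le t$. So all messages are zero through round $t$. Since $\|\nabla f(0)\|=\nu\zeta$ and $\nu^2(1-\nu)\ge1/8$, inequality (2) gives
$$
(t+1)\min\{1,(\theta\chi\alpha_t)^2\}\le64T\mathcal E .
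$$
Use this bound when $t+1>64T\mathcal E$, and use $\alpha_t\le1$ otherwise. Then
$$
A:=\sum_{t=0}^{T-2}\alpha_t\le64T\mathcal E+\frac{16T\sqrt{\mathcal E}}{\theta\chi}. \tag{11}
$$

**(iii) Small steps make little progress.** Let $\epsilon=(1+A)^{-1/2}$. Give all agents a cost that depends on one coordinate, with derivative $\min\{0,-\epsilon+(x-\epsilon A)_+\}$. Its initial gap is $\epsilon^2(A+1/2)<1$. The exact run stays in $[0,\epsilon A]$, so $\mathcal E\ge1/(1+A)$. With (11),
$$
1\le\mathcal E+64T\mathcal E^2+\frac{16T\mathcal E^{3/2}}{\theta\chi}.
$$
One of the three terms is at least $1/3$. Both $\sqrt{192}$ and $48^{2/3}$ are less than $14$, so the theorem follows. ∎

### C. Proof of Theorem 2

Here variables are indexed by epochs, since $x$ and $v$ are constant within an epoch. Boldface denotes stacked vectors, and $|\mathbf x|=\|\mathbf x\|/\sqrt n$. Let $E$ be the projection that subtracts the network average, and let $\bar g_t$ be the average gradient. Let $\mathbf g_t^0$ stack the vectors $\nabla f_i(\bar x_t)$. Write $\hat{\mathbf x}=\mathbf x_t+\mathbf e_t$ in the last round of epoch $t$.

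We prove by induction on the epochs that all inputs lie in the unit ball and that
$$
|\mathbf e_t|\le\alpha/(t+1). \tag{12}
$$
Assume this for all $t<\tau$.

The dual variables have average zero, so $\bar x_{t+1}=\bar x_t-\alpha\bar g_t$. Put $\xi_t=(E\mathbf x_t,\ \alpha\gamma\mathbf v_t+\alpha E\mathbf g_t^0)$. By (3),
$$
\xi_{t+1}=\begin{pmatrix}I-P&-I\\P/2&I\end{pmatrix}\xi_t+\begin{pmatrix}-P\mathbf e_t-\alpha E(\mathbf g_t-\mathbf g_t^0)\\P\mathbf e_t/2+\alpha E(\mathbf g^0_{t+1}-\mathbf g_t^0)\end{pmatrix}.
$$
On vectors with average zero, the matrix splits orthogonally into the blocks $J_\lambda$. The last term has norm at most $\frac32|\mathbf e_t|+\alpha|\xi_t|+\alpha^2\|\bar g_t\|$, and $|\xi_0|\le\alpha$. Define
$$
X^2=\sum_{t\le\tau}|\xi_t|^2,\qquad Y^2=\sum_{t\le\tau}\|\bar g_t\|^2,\qquad Q=\sum_{t\le\tau}\|\nabla f(\bar x_t)\|^2 .
$$
Young's convolution inequality and (12) give $X\le\Gamma(3\alpha+\alpha X+\alpha^2Y)$. Hence
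$$
X\le1+\alpha Y/3 . \tag{13}
$$

Smoothness and $\|\bar g_t-\nabla f(\bar x_t)\|\le|\xi_t|$ give
$$
f(\bar x_{t+1})\le f(\bar x_t)-\frac\alpha2\|\nabla f(\bar x_t)\|^2-\frac{\alpha(1-\alpha)}2\|\bar g_t\|^2+\frac\alpha2|\xi_t|^2 .
$$
Summing and using $\alpha\le1/4$, we obtain $Q+\frac34Y^2\le8\Gamma+X^2$. By (13), $2X^2\le4+Y^2/36$. Therefore
$$
Q+X^2+\tfrac12Y^2\le12\Gamma. \tag{14}
$$

In particular, $\alpha Y\le1.23$ and $X\le1.41$. If $\tau\ge1$, then at the start of epoch $\tau$,
$$
|\mathbf x_\tau-\hat{\mathbf x}|\le|\mathbf x_\tau-\mathbf x_{\tau-1}|+|\mathbf e_{\tau-1}|\le\alpha Y+2X+\alpha<5 .
$$
If $\tau=0$, the left side is zero. So each agent's residual has $\ell_p$-norm at most $5\sqrt n\,\hat d$, the first scale of the epoch.

By Definition 1, a residual of norm at most the current scale $s$ is replaced by one of norm at most $\theta s$, which is the next scale. Thus all inputs of the epoch lie in the unit ball, and
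$$
|\mathbf e_\tau|\le5\sqrt n\,\chi_d\,\theta^{m_\tau}\le\alpha/(\tau+1).
$$
This completes the induction.

The first $T$ rounds lie in epochs $t\le T-1$, each of length at most $m_{T-1}$. By (14), $T\mathcal M\le12\Gamma m_{T-1}$. ∎

### D. Proof of Lemma 4

We use Whitney's extension theorem in the following form [13, Ch. VI, Theorem 4]. Let $S\subset\mathbb R^2$ be closed. Suppose that $U:S\to\mathbb R$ and $V:S\to\mathbb R^2$ are bounded by $M$, that $V$ is $M$-Lipschitz, and that
$$
|U(z')-U(z)-\langle V(z),z'-z\rangle|\le M\|z'-z\|^2\qquad(z,z'\in S). \tag{15}
$$
Then some $G\in C^1(\mathbb R^2)$ satisfies $G=U$ and $\nabla G=V$ on $S$. Moreover, $\sup|G|$ and $\operatorname{Lip}(\nabla G)$ are at most $C_0M$, where $C_0$ does not depend on $S$.

We construct $U$ by shortest paths. This is the classical construction of a potential from cyclic monotonicity [14], which was used for interpolation without function values in [15]. Give the arc from $z$ to $z'$ in $S$ the cost
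$$
c(z,z')=\langle V(z),z'-z\rangle+K\|z'-z\|^2 .
$$

Consider a walk $z_0,\dots,z_m$ with $m\le K$ that is either closed or satisfies $V(z_0)=0$. In both cases, with $\Delta_l=z_{l+1}-z_l$,
$$
\sum_l\langle V(z_l),\Delta_l\rangle=\sum_l\langle V(z_l)-V(z_0),\Delta_l\rangle\ge-\Big(\sum_l\|\Delta_l\|\Big)^2\ge-K\sum_l\|\Delta_l\|^2 .
$$
So such a walk has nonnegative cost. A simple cycle that avoids the zeros of $V$ is such a walk. Any other simple cycle splits into such walks at the zeros of $V$. Hence there are no negative cycles.

Let $U(z)$ be the least cost of a walk in $S$ ending at $z$, where the empty walk is allowed. The minimum is attained on a simple path. At most $K-1$ of its arcs leave a point where $V\ne0$, and each of these costs at least $\min_{s\ge0}(Ks^2-s)=-1/(4K)$. All other arcs have nonnegative cost. Thus $-1\le U\le0$.

By the definition of $U$,
$$
-c(z',z)\le U(z')-U(z)\le c(z,z').
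$$
Since $V$ is 1-Lipschitz, this gives (15) with $M=K+1$. Whitney's theorem completes the proof. ∎
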